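# On the complexity of hyperconcepts: counterexamples and a short proof of a corrected bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperconcept of a real-valued hypothesis on a finite domain $X$ records the samples of size $m$ on which its margin is at least $\gamma$. Ratsaby (2006) stated an upper bound on the number of hyperconcepts in terms of the fat-shattering dimension and $|X|-m$. We show that this bound is false, for two independent reasons, so it has no proof at full strength. We then prove a corrected theorem by one short induction. It bounds the exact number of hyperconcepts by the pseudo-dimension, almost optimally. For $m\le 7|X|/8$ it also recovers the published bound, constants included, once a tolerance of $\gamma/8$ is allowed in the margin.

*Keywords:* Hyperconcepts; Large-margin samples; Fat-shattering dimension; Pseudo-dimension; Partial concepts

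## 1. Introduction

Error bounds for classification improve when the hypothesis has a large margin on the sample. To measure the information in such samples, Ratsaby [7] associated with each hypothesis the set of its large-margin samples and asked how many different sets arise. His main result [7, Theorem 3] is an upper bound on this number. Its proof rearranges collections of samples, quantizes the hypotheses and applies a general estimate on packing numbers.

We cannot give a simpler proof of that theorem, because **it is false as stated** (Theorem 1). We know of no published correction. In its place we prove Theorem 2, which applies to every hypothesis class and yields the published inequality under explicit extra conditions (Corollary 3). The proof needs no rearrangement, quantization or outside result.

Section 2 fixes the notation and Section 3 gives the counterexamples. The corrected theorem is stated in Section 4 and proved in Section 5.

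## 2. Basic notations and definitions

Logarithms are to base 2, and $\mathbb I(D)$ is the indicator function of a set $D$. Let $X$ be a finite set, let $1\le m\le |X|$, and write
$$N=|X|,\qquad n=N-m.$$
A *sample* is a subset of $X$ of size $m$. Let $\mathcal H$ be a nonempty class of functions from $X$ to $[0,B]$.

For $\eta>0$, a set $Y\subseteq X$ is *$\eta$-shattered* if there are reals $r_x$, $x\in Y$, such that for every $v\in\{-1,1\}^Y$ some $h\in\mathcal H$ satisfies $v_x(h(x)-r_x)\ge\eta$ for all $x\in Y$. The largest size of such a set is $\mathrm{fat}_\eta(\mathcal H)$. The *pseudo-dimension* $\dim_p(\mathcal H)$ is defined in the same way, with the requirement that $h(x)\ge r_x$ exactly when $v_x=1$. We put $\mathrm{fat}_0=\dim_p$. Then $\mathrm{fat}_\eta$ is non-increasing in $\eta\ge0$.

The *margin* of $h$ on a sample $S$ is $d_S(h)=\min_{x\in S}|h(x)-B/2|$. For $\gamma>0$ let
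$$A_{\gamma,h}=\{S: d_S(h)\ge\gamma\},\qquad W_h=\{x\in X:|h(x)-B/2|\ge\gamma\}.$$
The indicator function of $A_{\gamma,h}$ is the *hyperconcept* of $h$. The hyperconcepts of all $h\in\mathcal H$ form the *hyperclass* $\mathcal H'_\gamma$.

The set $A_{\gamma,h}$ consists of the $m$-subsets of $W_h$. It is empty if $|W_h|<m$. Otherwise the union of its members is $W_h$, so it determines $W_h$. If $\gamma>B/2$ there is only one hyperconcept, so we assume $0<\gamma\le B/2$ throughout.

## 3. Overview of the problem

Put $d=\mathrm{fat}_{\gamma/16}(\mathcal H)$. Theorem 3 of [7] asserts that if $1\le\mathrm{fat}_{\gamma/2}(\mathcal H)\le n$, then
$$\log|\mathcal H'_\gamma|\le R,\qquad\text{where}\quad R=d\log\left(\frac{8eBn}{\gamma d}\right)\log\left(\frac{16B^2n}{\gamma^2}\right)+2. \tag{1}$$

**Theorem 1.** *Let $B=1$, $\gamma=1/4$ and $N\ge2$. In each of the following cases there is a class $\mathcal H$ with $\mathrm{fat}_{\gamma/2}(\mathcal H)=\mathrm{fat}_{\gamma/16}(\mathcal H)=1$ and the stated properties.*

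*(a) $m=1$ and $|\mathcal H'_\gamma|=2^N$.*

*(b) $m=N-1$, $\dim_p(\mathcal H)=1$ and $|\mathcal H'_\gamma|=N$.*

*In both cases the hypothesis of (1) holds, and (1) fails for all large $N$.*

**Proof.** (a) Let $\mathcal H$ consist of the zero function and the functions
$$h_D=\tfrac34-\tfrac1{64}\mathbb I(D),\qquad D\subseteq X.$$
Since $W_{h_D}=X\setminus D$, all $2^N$ possible hyperconcepts occur.

The constants $0$ and $3/4$ show that a single point is $1/8$-shattered. Suppose that $\{x,y\}$ were $1/64$-shattered. The functions realizing $(1,-1)$ and $(-1,1)$ would give two values of $h(x)-h(y)$ at distance at least $4/64$. But all such values lie in $[-1/64,1/64]$. Hence both dimensions equal 1.

(b) Let $\mathcal H$ consist of the functions
$$h_x=1-\tfrac12\mathbb I(\{x\}),\qquad x\in X.$$
The only member of $A_{\gamma,h_x}$ is $X\setminus\{x\}$, so there are $N$ hyperconcepts. The values $1/2$ and $1$ show that a single point is $1/8$-shattered. No function equals $1/2$ at two points, so $\dim_p(\mathcal H)\le1$. Hence all three dimensions equal 1.

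In both cases $R=\log(32en)\log(256n)+2$. In (a) this is $O(\log^2N)$, while $\log|\mathcal H'_\gamma|=N$. For example, $N=257$ gives $R<234$. In (b) we have $R<54$ for every $N$, so (1) fails when $N\ge2^{54}$. □

The two examples contradict different steps of the published proof.

Example (a) shows that changes too small for $\mathrm{fat}_{\gamma/16}$ to detect can alter a hyperconcept. It contradicts [7, (17)]. The preceding inequality [7, (16)] bounds the $8\gamma$-packing number of a class quantized with step $\gamma$, whereas [7, (12)] requires its $\gamma$-packing number. Rescaling $\gamma$ does not remove this mismatch.

Example (b) shows that no bound in terms of $n$ and the dimension alone is possible, even with the pseudo-dimension. It contradicts [7, Claim 1]. For $m=N-1$, Procedure Q of [7] outputs two sets, so that claim would allow at most four hyperconcepts.

## 4. Hyperconcepts with a tolerance

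Fix $0\le\eta<\gamma/2$. Call two hypotheses *$\eta$-separated* if, on some sample, one has margin at least $\gamma$ and the other has margin less than $\gamma-2\eta$. Let $M_\eta(\mathcal H)$ be the largest size of a pairwise $\eta$-separated subset of $\mathcal H$. Then
$$M_\eta(\mathcal H)\le M_0(\mathcal H)=|\mathcal H'_\gamma|.$$

Like $\log|\mathcal H'_\gamma|$, the quantity $\log M_\eta(\mathcal H)$ is a description length. For every $h\in\mathcal H$, a largest separated subset contains some $g$ with $A_{\gamma,h}\subseteq A_{\gamma-2\eta,g}$ and $A_{\gamma,g}\subseteq A_{\gamma-2\eta,h}$. The index of $g$ therefore describes the hyperconcept of $h$ up to a tolerance of $2\eta$ in the margin.

Call a point $x$ *borderline* for $h$ if
$$\gamma-2\eta\le|h(x)-B/2|<\gamma.$$

**Theorem 2.** *Let $0\le\eta<\gamma/2$ and $k=\mathrm{fat}_\eta(\mathcal H)$. Let $u\ge0$ be such that every $h\in\mathcal H$ with $A_{\gamma,h}\ne\emptyset$ has at most $u$ borderline points. Then*
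$$M_\eta(\mathcal H)\le1+\left(\sum_{i=0}^k2^i\binom Ni\right)^{\log(2u+2)}. \tag{2}$$
*In particular, if $k\ge1$,*
$$\log M_\eta(\mathcal H)\le k\log\left(\frac{2eN}{k}\right)\log(2u+2)+1. \tag{3}$$

One may always take $u=n$, since borderline points lie outside $W_h$ and $A_{\gamma,h}\neq\emptyset$ means $|W_h|\ge m$. If $\eta=0$, one may take $u=0$.

**Corollary 3.** *Let $p=\dim_p(\mathcal H)$ and $d=\mathrm{fat}_{\gamma/16}(\mathcal H)$.*

*(a) If $p\ge1$, then $\log|\mathcal H'_\gamma|\le p\log(2eN/p)+1$.*

*(b) If $d\ge1$, then*
$$\log M_{\gamma/16}(\mathcal H)\le d\log\left(\frac{2eN}{d}\right)\log(2n+2)+1.$$
*The right side is at most $R$ whenever $m\le7N/8$.*

*(c) If $d\ge1$ and no value $|h(x)-B/2|$ lies in $[7\gamma/8,\gamma)$, then $\log|\mathcal H'_\gamma|\le d\log(2eN/d)+1$. For such classes, (1) holds as published whenever $m\le7N/8$.*

**Proof.** Apply (3) with $(\eta,u)$ equal to $(0,0)$, $(\gamma/16,n)$ and $(\gamma/16,0)$, respectively. In (c), any margin below $\gamma$ is below $7\gamma/8$, so $M_{\gamma/16}(\mathcal H)=|\mathcal H'_\gamma|$. For the comparison with $R$, the inequalities $n\ge N/8$ and $B/\gamma\ge2$ give
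$$\frac{8eBn}{\gamma d}\ge\frac{2eN}{d}>1,\qquad \frac{16B^2n}{\gamma^2}\ge64n\ge2n+2. \qquad\square$$

The bound on the exact count is almost optimal. For $1\le p\le n$, consider the functions $B-\frac B2\mathbb I(D)$ with $|D|\le p$. They have pseudo-dimension $p$, and their sets $W_h=X\setminus D$ give $\sum_{i\le p}\binom Ni$ different hyperconcepts. Thus at $\eta=0$, the bound (2) on $\log|\mathcal H'_\gamma|$ is within $p+1$ bits of the best possible, for every $\gamma\le B/2$ and $m\le N-p$.

The method behind Theorem 2 has a long history. Counting shattered sets is Pajor's approach to the Sauer–Shelah lemma [6], which is the case $u=0$ of Lemma 4 below. Its scale-sensitive use goes back to Alon, Ben-David, Cesa-Bianchi and Haussler [2]. Choosing a coordinate by averaging and then inducting on a power of the cardinality follows Rudelson and Vershynin [8, Section 3], who build on work of Mendelson and Vershynin. Encoding real functions by partial binary ones appears in Long [5], in Alon, Hanneke, Holzman and Moran [3], and in Aiyer et al. [1].

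The closest earlier bounds are as follows. Corollary 3(a) also follows from the multivalued Sauer lemma of Haussler and Long [4]. With the encoding below, [3, Theorem 12] gives a bound $O(d\log^2N)$ in Corollary 3(b). Sup-norm entropy bounds with smaller powers of $\log N$, at a cost in the scale, are proved in [1,8]. What we add is the explicit exponent $\log(2u+2)$. It handles the exact and the tolerant count together, and it retains a dependence on $|X|-m$.

## 5. Proof of Theorem 2

Let $Z$ be a finite set and $C\subseteq\{0,1,*\}^Z$. Two members of $C$ *conflict* if at some coordinate one equals 0 and the other equals 1. A set $T\subseteq Z$ is *shattered* by $C$ if every element of $\{0,1\}^T$ is the restriction of a member of $C$. Let $s(C)$ be the number of shattered sets. The empty set counts when $C$ is nonempty.

**Lemma 4.** *Suppose that any two distinct members of $C$ conflict and that each member has at most $u$ stars. Then $|C|\le s(C)^t$, where $t=\log(2u+2)$.*

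**Proof.** We use induction on $M=|C|$. The case $M\le1$ is clear, so let $M\ge2$.

Let $a_z,b_z,w_z$ count the members whose value at $z$ is $0,1,*$, respectively. Every pair conflicts, so $2\sum_z a_zb_z\ge M(M-1)$. Summing over the nonempty set of coordinates with $a_zb_z>0$, we get
$$\sum_z(M-1)w_z\le uM(M-1)\le\sum_z2u\,a_zb_z.$$
Fix one of these coordinates for which $(M-1)w_z\le2u\,a_zb_z$. Since $a_z,b_z\le M-1$,
$$w_z\le2u\min(a_z,b_z). \tag{4}$$

Let $C_0$ and $C_1$ consist of the members with value 0 and 1 at $z$, and put $s_j=s(C_j)$. A set shattered by $C_0$ or $C_1$ omits $z$ and is shattered by $C$. If $T$ is shattered by both, then $C$ also shatters $T\cup\{z\}$. Hence $s_0+s_1\le s(C)$.

By symmetry assume $s_0\ge s_1$. Both $C_0$ and $C_1$ are smaller than $C$, so (4) and the induction hypothesis give
$$M\le|C_0|+(2u+1)|C_1|\le s_0^t+(2^t-1)s_1^t\le(s_0+s_1)^t\le s(C)^t.$$
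For the third inequality, note that $t\ge1$. The function $(y+s_1)^t-y^t$ is therefore non-decreasing in $y\geq 0$, and it equals $(2^t-1)s_1^t$ at $y=s_1$. □

Now let $F\subseteq\mathcal H$ be pairwise $\eta$-separated. At most one $h\in F$ has $A_{\gamma,h}=\emptyset$, and we discard it. For each remaining $h$, define a function on $Z=X\times\{-1,1\}$ by
$$c_h(x,\sigma)=\begin{cases}1&\text{if }\sigma(h(x)-B/2)\ge\gamma,\\ 0&\text{if }\sigma(h(x)-B/2)<\gamma-2\eta,\\ *&\text{otherwise.}\end{cases}$$
Let $C$ be the set of these functions.

Since $\gamma-2\eta>0$, a star at $(x,\sigma)$ means that $x$ is borderline for $h$ and that $\sigma$ is the sign of $h(x)-B/2$. So each $c_h$ has at most $u$ stars.

Next suppose that $d_S(h)\ge\gamma$ and $d_S(g)<\gamma-2\eta$. Choose $x\in S$ with $|g(x)-B/2|<\gamma-2\eta$, and let $\sigma$ be the sign of $h(x)-B/2$. Then $c_h(x,\sigma)=1$ and $c_g(x,\sigma)=0$. Different hypotheses thus give conflicting functions, and Lemma 4 yields
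$$|F|\le1+|C|\le1+s(C)^{\log(2u+2)}. \tag{5}$$

It remains to count the sets $T$ shattered by $C$. The all-ones pattern occurs on $T$, so $T$ cannot contain both $(x,1)$ and $(x,-1)$. For $(x,\sigma)\in T$ put $r_x=B/2+\sigma(\gamma-\eta)$. Then
$$c_h(x,\sigma)=1\ \Rightarrow\ \sigma(h(x)-r_x)\ge\eta,\qquad c_h(x,\sigma)=0\ \Rightarrow\ \sigma(h(x)-r_x)<-\eta.$$
If $\eta>0$, the $|T|$ points $x$ occurring in $T$ are therefore $\eta$-shattered. If $\eta=0$, fix one hypothesis for each pattern on $T$ and replace $r_x$ by $r_x-\sigma\delta$. For small $\delta>0$ these finitely many inequalities are all strict, so the points are shattered in the sense of the pseudo-dimension.

In either case $T$ consists of at most $k$ points of $X$, each with one sign. Hence
$$s(C)\le\sum_{i=0}^k2^i\binom Ni,$$
and (5) gives (2). Finally, for $1\le k\le N$,
$$\left(\frac k{2N}\right)^k\sum_{i=0}^k2^i\binom Ni\le\sum_{i=0}^N\binom Ni\left(\frac kN\right)^i\le e^k.$$
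Together with $\log(1+y)\le1+\log y$ for $y\ge1$, this gives (3). □

The use of $|X|-m$ in both logarithms of (1) is justified once one large-margin sample is known. Fix a sample $S_0$ and let $\mathcal H_0=\{h\in\mathcal H:d_{S_0}(h)\ge\gamma\}$, assumed nonempty. For $F\subseteq\mathcal H_0$, the conflicts found above occur at points outside $S_0$. The same proof therefore works with $Z=(X\setminus S_0)\times\{-1,1\}$. For every $m$ with $1\le d\le n$, it gives
$$\log M_{\gamma/16}(\mathcal H_0)\le d\log\left(\frac{2en}d\right)\log(2n+2)+1\le R.$$

## 6. Conclusions

Theorem 3 of [7] fails for two reasons. A dimension at a fixed positive scale does not control exact threshold crossings, and the size of the domain cannot in general be replaced by $|X|-m$. One counting lemma gives valid substitutes: the pseudo-dimension controls the exact number of hyperconcepts, and the fat-shattering dimension controls their number up to a tolerance.

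For pseudo-dimension $1\le p\le|X|-m$, the worst-case description length is $\Theta(p\log(2|X|/p))$, uniformly in $m$ and in $\gamma\le B/2$. We leave open whether the factor $\log(2n+2)$ in Corollary 3(b) can be replaced by a constant.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM 44 (1997) 615–631.

[3] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, in: Proc. FOCS 2021; arXiv:2107.08444.

[4] D. Haussler, P.M. Long, A generalization of Sauer's lemma, J. Combin. Theory Ser. A 71 (1995) 219–240.

[5] P.M. Long, On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses, in: Proc. COLT 2001.

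[6] A. Pajor, Sous-espaces $\ell_1^n$ des espaces de Banach, Hermann, Paris, 1985.

[7] J. Ratsaby, Complexity of hyperconcepts, Theoret. Comput. Sci. 363 (2006) 2–10.

[8] M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164 (2006) 603–648.
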